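\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Cutting-Plane Methods and Optimal Complexity\\ for Quasar-Convex Problems with an Inexact Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an additive gradient error $\delta$, gradient descent minimizes an $L$-smooth function satisfying the Polyak--{\L}ojasiewicz condition up to the unavoidable level $\delta^2/\mu$ in about $\kappa=L/\mu$ iterations. For $\gamma$-quasar-convex functions there are much faster methods, but their guarantees stop at the level $\delta^2/(\gamma^2\mu)$. We determine, up to logarithmic factors, the oracle complexity of the accuracies $\varepsilon$ between these two levels in every dimension $n\gtrsim\ln^2\kappa$. It equals
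$$\min\left\{\kappa,\ n+n\kappa\,\frac{\delta}{\sqrt{\mu\varepsilon}}\right\}.$$
The upper bound comes from a new deterministic cutting-plane method, which uses gradient descent as its separation oracle and needs neither convexity nor function values. The lower bound holds for all randomized methods. In particular, $\delta^2/(\gamma^2\mu)$ is the best order of accuracy in terms of $\delta,\gamma,\mu$ that can be guaranteed with a number of gradients polynomial in $n$ and $\ln\kappa$.
\end{abstract}

\section*{Introduction}

In many applications the gradient of the objective is known only approximately, and the influence of this error on first-order methods is a classical subject \cite{Polyak,DGN}. A second line of research asks which consequences of convexity survive under weaker assumptions. Two popular assumptions are the Polyak--{\L}ojasiewicz (PL) condition \cite{Karimi} and quasar-convexity \cite{Hardt}. The PL-condition alone does not allow acceleration in high dimension \cite{Yue}. Accelerated methods for quasar-convex functions were developed in \cite{GGK,Hinder,Wang}; see \cite{Hermant} for a comparison of the two settings.

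Kuruzov and Stonyakin \cite{KS21,KS} joined these two lines. Let $L$ be the Lipschitz constant of the gradient, $\mu$ the PL constant, $\kappa=L/\mu$, $\gamma$ the quasar-convexity parameter and $\delta$ the gradient error. Let $\varepsilon_0$ and $\varepsilon$ be the initial and the required residuals in the function value. It is proved in \cite{KS} that a restarted conjugate gradient method with exactly solved subproblems reaches $\varepsilon=196\,\delta^2/(\gamma^2\mu)$ in $O(\gamma^{-1}\sqrt\kappa\ln(\varepsilon_0/\varepsilon))$ iterations. This accuracy is worse by a factor of order $\gamma^{-2}$ than the best possible order $\delta^2/\mu$, which gradient descent attains in $O(\kappa\ln(\varepsilon_0/\varepsilon))$ iterations \cite{SKP}. The paper \cite{KS} also applies the ellipsoid method with an inexact gradient to low-dimensional problems, but has to assume that they are convex.

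This leaves two questions. What is the cost of the accuracies between $\delta^2/\mu$ and $\delta^2/(\gamma^2\mu)$? Can cutting-plane methods reach them without convexity? The difficulty is that in this range the inexact gradient at a point need not separate this point from the solution. We answer both questions. The answer is expressed through the relative noise level
$$\alpha=\frac{\delta}{\sqrt{\mu\varepsilon}},$$
and the range of interest is $\gamma\lesssim\alpha\le1$.

The paper contains two main results.

\textbf{1. A cutting-plane method that works down to the level $\delta^2/\mu$.} It uses
$$O\big(n\ln\kappa\,\ln(\varepsilon_0/\varepsilon)+n\alpha\kappa\ln^2\kappa\big)$$
inexact gradients, whatever the value of $\gamma$ (Theorem \ref{thm:upper}). Up to logarithms, it is faster than gradient descent whenever $n\ll\min\{\kappa,1/\alpha\}$.

\textbf{2. A matching lower bound.} For $\gamma\lesssim\alpha\le1$ and $n\gtrsim\ln^2\kappa$, every randomized method needs $\min\{\kappa,n+n\alpha\kappa\}$ inexact gradients, up to logarithms (Theorem \ref{thm:lower}). For $\alpha\le\gamma/3$, about $n$ gradients suffice (Proposition \ref{prop:small}). Thus, if $n$ is polylogarithmic in $\kappa$ and $\gamma\ge1/\kappa$, the complexity jumps from polylogarithmic to about $\gamma\kappa$ when $\alpha$ crosses the order $\gamma$. After that it grows linearly in $\delta$ until it meets the complexity of gradient descent.

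Let us indicate the origin of the tools. A cutting-plane method for star-convex functions with access to function values is given in \cite{LV}. The closest predecessor of our algorithm is \cite{AFSZ}, where one extragradient step produces cuts for variational inequalities under the Minty condition. Under noise we replace this step by a long descent followed by a search along its chord. The lower bound uses chains of random hidden directions as in \cite{CDHS}. It also uses a hidden descending path in a landscape that leads back to the start, an idea from the lower bounds for stationary points in \cite{Vavasis,BM}. The chains in \cite{CDHS,Hinder,Yue} spend at least one dimension per oracle call. Our chain reuses its coordinates, so that $O(\ln^2\kappa)$ dimensions carry almost $\alpha\kappa$ calls.

\section{Problem Statement}

We study the problem $\min_{x\in\R^n}f(x)$, where $\nabla f$ is $L$-Lipschitz in the Euclidean norm. The only information about $f$ is a map $g:\R^n\to\R^n$ with
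\begin{equation}\label{inexact}
\|g(x)-\nabla f(x)\|\le\delta\qquad\forall x\in\R^n.
\end{equation}
We write $x^*$ for a minimizer and $f^*=f(x^*)$.

\begin{definition}
For $\gamma\in(0,1]$, the function $f$ is $\gamma$-quasar-convex with respect to $x^*$ if
\begin{equation}\label{quasar}
\ip{\nabla f(x)}{x-x^*}\ge\gamma\,(f(x)-f^*)\qquad\forall x\in\R^n.
\end{equation}
\end{definition}

Our method uses only the following consequence of \eqref{quasar}, known as the Minty condition:
\begin{equation}\label{minty}
\ip{\nabla f(x)}{x-x^*}\ge0\qquad\forall x\in\R^n.
\end{equation}

\begin{definition}
For $0<\mu\le L$, the function $f$ satisfies the PL-condition if
\begin{equation}\label{PL}
\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\qquad\forall x\in\R^n.
\end{equation}
\end{definition}

If the minimizer is unique, then \eqref{PL} implies quadratic growth (see \cite{Karimi}):
\begin{equation}\label{QG}
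f(x)-f^*\ge\frac\mu2\|x-x^*\|^2\qquad\forall x\in\R^n.
\end{equation}

\begin{definition}
Let $\mathcal F$ be the class of $L$-smooth functions on $\R^n$ that have a unique minimizer and satisfy \eqref{quasar}, \eqref{PL} and $f(0)-f^*\le\varepsilon_0$. For $0<\varepsilon\le\varepsilon_0$, the complexity $N(\varepsilon)$ is the least $N$ with the following property. Some randomized method evaluates $g$ at most $N$ times and, for every $f\in\mathcal F$ and every $g$ satisfying \eqref{inexact}, returns $\widehat x$ with $f(\widehat x)-f^*\le\varepsilon$ with probability at least $1/2$.
\end{definition}

Methods know all the parameters and may query arbitrary points. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Cutting-Plane Method with Separation by Descent}

A cutting-plane method needs a hyperplane that separates a trial point $x$ from $x^*$. We obtain it from the following observation. By \eqref{minty}, $f$ is non-decreasing along every ray that starts at $x^*$. So a ray from $x$ along which $f$ decreases noticeably proves that $x$ is not the solution, and the gradient at a steep point of this ray is a cut. Gradient descent either finds such a ray or finds a point with a small gradient. It has to run until the decrease exceeds the uncertainty $\delta R$ caused by the noise, where $R$ is the radius of the search region.

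For a radius $R>0$ and a target gradient norm $G>0$, set
\begin{equation}\label{params}
\eta=2\delta R+\frac{G^2}{L},\qquad A=\frac{L\eta}{G^2}=1+\frac{2L\delta R}{G^2},\qquad T=\lceil200A\ln(eA)\rceil.
\end{equation}

\begin{algorithm}[ht]
\caption{Separation by descent}\label{alg:sep}
\begin{algorithmic}[1]
\REQUIRE trial point $x$, parameters $R,G$.
\STATE $y_0=x$
\FOR{$k=0,\dots,T-1$}
\STATE \textbf{if} $\|g(y_k)\|\le G$ \textbf{then return} the point $y_k$
\STATE $y_{k+1}=y_k-g(y_k)/L$
\ENDFOR
\FOR{$i=1,\dots,8T$}
\STATE $p_i=x+\frac{i}{8T}(y_T-x)$
\STATE \textbf{if} $\ip{g(p_i)}{x-p_i}\ge\delta\|x-p_i\|+\eta$ \textbf{then return} the cut $g(p_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Center of gravity method with separation by descent}\label{alg:cut}
\begin{algorithmic}[1]
\REQUIRE initial point $x_0$, parameters $R,G$.
\STATE $S_0=\{u:\|u-x_0\|\le R\}$
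\FOR{$j=0,1,2,\dots$}
\STATE Run Algorithm \ref{alg:sep} at the center of gravity $x_j$ of $S_j$
\STATE \textbf{if} it returns a point \textbf{then return} this point
\STATE For the returned cut $a_j$, set $S_{j+1}=\{u\in S_j:\ip{a_j}{x_j-u}\ge0\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use Gr\"unbaum's theorem \cite{Grunbaum}: a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. For $u_0\in S_0$ and $0<r\le2R$, the set $u_0+\frac r{2R}(S_0-u_0)$ lies in $S_0$ and within distance $r$ of $u_0$. Therefore, for any nonzero cuts through the centers of gravity,
\begin{equation}\label{volume}
\{u\in S_0:\|u-u_0\|\le r\}\subset S_j\quad\Longrightarrow\quad r\le2R\,(1-1/e)^{j/n}.
\end{equation}

\section{Convergence of the Cutting-Plane Method}

\subsection{Finding a Point with a Small Gradient}

\begin{lemma}\label{lem:sep}
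Let $f$ be $L$-smooth, let \eqref{inexact} and \eqref{minty} hold, and let $16\delta\le G\le LR$ and $\|x-x^*\|\le2R$. Then Algorithm \ref{alg:sep} returns a point or a cut. A returned cut $a$ satisfies $\ip a{x-u}>0$ for all $u$ with
$$\|u-x^*\|\le r:=\frac{G^2}{6\sqrt T\,L^2R}.$$
\end{lemma}

\begin{proof}
Suppose that no point is returned. Then the vectors $g_k=g(y_k)$ satisfy $\|g_k\|>G\ge16\delta$ for all $k<T$.

\emph{Step 1 (descent).} By smoothness and \eqref{inexact},
$$f(y_{k+1})\le f(y_k)-\frac{\|g_k\|^2}{2L}+\frac{\delta\|g_k\|}{L}\le f(y_k)-\frac{\|g_k\|^2}{4L}.$$
Put $D=\frac1{4L}\sum_{k<T}\|g_k\|^2$ and $\ell=\|y_T-x\|\le\frac1L\sum_{k<T}\|g_k\|$. Then
\begin{equation}\label{descent}
\frac{TG^2}{4L}<D\le f(x)-f(y_T),\qquad \ell\le\frac{4D}{G},\qquad \ell^2\le\frac{4TD}{L},
\end{equation}
where the last estimate is the Cauchy--Schwarz inequality.

\emph{Step 2 (a cut is found).} Assume that all the tests in the second loop fail. Put $p_0=x$. We have $p_{i-1}-p_i=(x-p_i)/i$, and this vector has length $\ell/(8T)$. The failed test gives $\ip{\nabla f(p_i)}{x-p_i}\le2\delta\|x-p_i\|+\eta$. Hence, by smoothness,
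$$f(p_{i-1})-f(p_i)\le\frac{2\delta\ell}{8T}+\frac\eta i+\frac{L\ell^2}{2(8T)^2}.$$
Summing over $i$ and using \eqref{descent}, we get
$$D\le2\delta\ell+\eta(1+\ln8T)+\frac{L\ell^2}{16T}\le\frac D2+\eta(1+\ln8T)+\frac D4.$$
Together with $D>TG^2/(4L)$, this yields $T<16A(1+\ln8T)$. But $T\le201A\ln(eA)$ implies $1+\ln8T\le9\ln(eA)$. So $T<144A\ln(eA)$, which contradicts \eqref{params}.

\emph{Step 3 (the cut is valid).} Let $a=g(p)$ be the returned cut. By \eqref{minty} and \eqref{inexact}, $\ip a{p-x^*}\ge-\delta\|p-x^*\|$. Adding the inequality from the test, we obtain
$$\ip a{x-x^*}\ge\eta+\delta\|x-p\|-\delta\|p-x^*\|\ge\eta-2\delta R=\frac{G^2}L.$$
Further, $D\le f(x)-f^*\le2LR^2$, so $\ell\le\sqrt{8T}\,R$ and $\|a\|\le L(\ell+2R)+\delta\le5\sqrt T\,LR$. Thus $\|a\|r<G^2/L$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:grad}
Let $f$ be $L$-smooth, let \eqref{inexact} and \eqref{minty} hold, and let $16\delta\le G\le LR$ and $\|x_0-x^*\|\le R$. Then Algorithm \ref{alg:cut} returns a point $\widehat x$ with $\|\nabla f(\widehat x)\|\le G+\delta$ after
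$$O\left(nA\ln(eA)\,\ln\frac{2LR}{G}\right),\qquad A=1+\frac{2L\delta R}{G^2},$$
evaluations of the inexact gradient.
\end{theorem}

\begin{proof}
Every center $x_j$ lies in $S_0$, so Lemma \ref{lem:sep} applies to it. Hence no cut removes a point within distance $r$ of $x^*$. By \eqref{volume}, the number of cuts is at most
$$3n\ln\frac{2R}r=3n\ln\frac{12\sqrt T\,L^2R^2}{G^2}.$$
Since $A\le1+LR/(8G)$, this is $O(n\ln(2LR/G))$. Each run of Algorithm \ref{alg:sep} uses at most $9T$ gradients, and the returned point has $\|g(\widehat x)\|\le G$.
\end{proof}

\begin{remark}
We chose the center of gravity to keep the proof short. Lemma \ref{lem:sep} can be combined in the same way with methods whose steps take polynomial time. Vaidya's method \cite{Vaidya} needs $O(n\ln(nR/r))$ cuts, and the ellipsoid method needs $O(n^2\ln(R/r))$ cuts.
\end{remark}

\subsection{The Method with Restarts}

Under the PL-condition a small gradient certifies a small residual, and a small residual gives a smaller search region. This suggests restarts. Put $\varepsilon_s=2^{-s}\varepsilon_0$. For $s=0,1,\dots$, as long as $\varepsilon_s>\varepsilon$, run Algorithm \ref{alg:cut} from the previous output (initially from $0$) with
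\begin{equation}\label{restart}
R=\sqrt{2\varepsilon_s/\mu},\qquad G=\tfrac{16}{17}\sqrt{\mu\varepsilon_s}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $f\in\mathcal F$, let \eqref{inexact} hold, and let $\alpha=\delta/\sqrt{\mu\varepsilon}\le1/17$. Then the restarted method returns $\widehat x$ with $f(\widehat x)-f^*\le\varepsilon$ after
$$O\left(n\ln(2\kappa)\ln\frac{2\varepsilon_0}{\varepsilon}+n\alpha\kappa\ln^2(2\kappa)\right)$$
evaluations of the inexact gradient. The same holds if \eqref{quasar} is replaced by \eqref{minty}.
\end{theorem}

\begin{proof}
Suppose that run $s$ starts with residual at most $\varepsilon_s$. By \eqref{QG}, its initial point is within distance $R$ of $x^*$. Also $16\delta\le G\le LR$. By Theorem \ref{thm:grad}, the output has gradient norm at most $17G/16=\sqrt{\mu\varepsilon_s}$. By \eqref{PL}, its residual is at most $\varepsilon_s/2$. This proves the accuracy claim by induction.

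In run $s$ we have $LR/G\le2\kappa$ and $A-1\le4\kappa\delta/\sqrt{\mu\varepsilon_s}\le\kappa$. Hence
$$A\ln(eA)\le1+C\,\frac{\kappa\delta}{\sqrt{\mu\varepsilon_s}}\,\ln(2\kappa).$$
It remains to sum over the runs, using $\sum_{s:\,\varepsilon_s>\varepsilon}\varepsilon_s^{-1/2}\le4\varepsilon^{-1/2}$.
\end{proof}

\subsection{The Case of Small Noise}

For comparison, we record that the term $n\alpha\kappa$ disappears when $\alpha$ is below the order $\gamma$. The proof adapts the accuracy certificates of \cite{NOR}, with a random choice in place of averaging.

\begin{proposition}\label{prop:small}
If $\alpha\le\gamma/3$, then $N(\varepsilon)=O\big(n\ln\frac{2\kappa\varepsilon_0}{\gamma\varepsilon}\big)$.
\end{proposition}

\begin{proof}
Let $S_0$ be the ball of radius $R=\sqrt{2\varepsilon_0/\mu}$ centered at $0$. Make $N$ steps of the center of gravity method with the cuts $g_j=g(x_j)$, stopping early if some $g_j=0$. Note that $\|g_j\|\le3LR$. Put
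$$\rho=\max_{u\in S_0}\min_j\ip{g_j}{x_j-u}.$$
If $\rho>0$, then there was no early stop, and all points of $S_0$ within distance $\rho/(3LR)$ of the maximizer survive the cuts. So \eqref{volume} gives $\rho\le12\kappa\varepsilon_0(1-1/e)^{N/n}$ in every case.

By the minimax theorem, the method can find a probability vector $(w_j)$ with $\sum_jw_j\ip{g_j}{x_j-u}\le\rho$ for all $u\in S_0$. It returns $x_j$ with probability $w_j$. Let $F$ be the expected residual. Take $u=x^*$ and use \eqref{inexact}, \eqref{quasar}, \eqref{QG} and Jensen's inequality:
$$\gamma F\le\rho+\delta\sqrt{2F/\mu}\le\rho+\frac{\gamma F}2+\frac{\delta^2}{\gamma\mu}.$$
Thus $F\le2\rho/\gamma+2\varepsilon/9$. This is at most $\varepsilon/2$ for $N$ of the stated order, and Markov's inequality completes the proof.
\end{proof}

\section{Lower Complexity Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, if $\kappa\ge C$, $n\ge C\ln^2\kappa$, $\varepsilon_0\ge C\varepsilon$ and $C\gamma\le\alpha\le1$, then
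$$N(\varepsilon)\ge\frac{c}{\ln^7\kappa}\,\min\{\kappa,\ n+n\alpha\kappa\}.$$
\end{theorem}

The hard function consists of stages that have to be passed one after another. A stage has polylogarithmic dimension and costs about $\alpha\kappa$ oracle calls. The stages are not quasar-convex, but together they violate \eqref{minty} no more than one of them does. A slope of size $\delta$ towards the solution compensates for this violation, and the oracle hides this slope.

\subsection{A Long Chain in Low Dimension}

We split the variables into \emph{blocks} $y=(y_b)$. Each block has a \emph{radius} $r_b\ge1$, and we first work on the set
$$Y=\{y:\|y_b\|\le12r_b\text{ for all }b\}.$$
Some blocks are one-dimensional and are called \emph{clocks}. The others carry keys. A \emph{key} of block $b$ is a unit vector $\xi$ in this block, and its \emph{coordinate} is $z=\ip\xi{y_b}/r_b\in[-12,12]$. A block may carry many keys. All the estimates below hold uniformly over the choice of the keys and the dimensions of their blocks.

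A vector $q$ is \emph{outward} at $y$ if each $q_b$ is a nonnegative multiple of $y_b$, and $q_b=0$ when $\|y_b\|<10r_b$. If a key of block $b$ has coordinate $z\le5$, then $\ip\xi{q_b}\le\|q_b\|/2$. Consequently,
\begin{equation}\label{angle}
\|-p\xi+q_b\|\ge p/2\qquad\text{for }p\ge0,\ z\le5.
\end{equation}

We use the smooth step $\lambda$, equal to $0$ on $(-\infty,0]$, to $\sin^2(\pi s/2)$ on $[0,1]$ and to $1$ on $[1,\infty)$. Its derivative is Lipschitz, and $\min\{\lambda,1-\lambda\}\le\lambda'\le2$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_0$ with the following property. Let $V\ge1$ be an integer and $E=E(V)=C_0V^32^V$. There exist a clock $t$, a list of $I$ keys placed in $3(V+1)$ blocks, where $2^V\le I\le E$, and a function $h(y)=h(t,z_1,\dots,z_I)$ on $Y$ such that:
\begin{itemize}
\item[(i)] The last key is alone in its block, this block has radius $2^V$, and $h$ is non-increasing in $z_I$.
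\item[(ii)] $\nabla h$ is $CV^2$-Lipschitz and $\|\nabla_bh\|\le CV^2$ for all $b$. The quantities $\sup|h|$, $\sum_br_b$ and $\sum_br_b\sup\|\nabla_bh\|$ are at most $E$.
\item[(iii)] If $z_j\le1$ for all $j\ge i$, then $h(t,z_1,\dots,z_I)=h(t,z_1,\dots,z_i,0,\dots,0)$.
\item[(iv)] If $z_I\le3$, $p\ge0$ and $q$ is outward at $y$, then $\|\nabla h(y)-p\xi_I+q\|\ge1$.
\end{itemize}
\end{lemma}

Lemma \ref{lem:chain} is proved in Appendix \ref{app:chain}. Property (iii) says that the keys are discovered one at a time. Property (iv) says that the gradient stays large until the last key is found.

\subsection{Construction of the Hard Function}

A \emph{stage} number $k$ has its own blocks, a size $E_k$, a function $h_k$ and an \emph{output key} with coordinate $Z_k$. There are two kinds of stages.
\begin{itemize}
\item A \emph{long} stage is a copy of the system from Lemma \ref{lem:chain}. Here $E_k=E(V)$, $h_k=h$, and the output key is the last one.
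\item A \emph{short} stage has one block of radius $E_k$ with one key, and $h_k=-E_kZ_k$.
\end{itemize}
The first $J$ stages have a common size $E$. Either they are all long, or they are all short with $E=1$; in the latter case we put $V=1$. They are followed by at least one short stage. These additional stages have sizes $2E,4E,\dots,\Lambda$, where $\Lambda\ge JE$. Let $K$ be the total number of stages. Then $E_K=\Lambda$ and $\sum_kE_k\le3\Lambda$.

Define
$$\varphi(z)=\int_z^5(1-\lambda(s-4))\,ds,\qquad \psi(z)=\int_1^z\lambda(s-1)(1-\lambda(s-4))\,ds.$$
With the conventions $Z_0=5$ and $Z_{K+1}=0$, put
\begin{equation}\label{H}
H=\sum_{k=1}^K\Big[a_kh_k+12E_k\,\lambda(Z_{k+1}-2)\,\varphi(Z_k)-500E_k\,\psi(Z_k)\Big],
\end{equation}
where $a_k=\lambda(Z_{k-1}-2)\,(1-\lambda(Z_k-3))$. The factor $a_k$ switches a stage on when the previous one is passed, and switches it off when it is passed itself.

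Let $x^*_b=5r_b\xi$ if block $b$ carries an output key $\xi$, and $x_b^*=0$ otherwise. For a parameter $\bar\delta\in[0,1]$, define on $Y$
$$Q=\frac{\|y-x^*\|^2}{2\Lambda},\qquad P=H+C_1\Lambda-\bar\delta\Lambda Z_K,\qquad \Phi=P-\lambda(Z_K-3)\,(P-Q).$$
All radii are at most $\Lambda$ and their sum is at most $3\Lambda$, so $|H|+Q\le C\Lambda$. We fix the absolute constant $C_1$ so that $P\ge Q+\Lambda$.

It remains to extend $\Phi$ to the whole space. Let $\theta(0)=0$, and let $\theta'$ equal $1$ on $[0,11]$, decrease linearly to $0$ on $[11,13]$ and vanish afterwards. Define $\Pi:\R^n\to Y$ by $\Pi(x)_b=r_b\,\theta(\|x_b\|/r_b)\,x_b/\|x_b\|$. In block $b$ this map is the identity for $\|x_b\|\le11r_b$, it is $1$-Lipschitz, and its Jacobian is $(C/r_b)$-Lipschitz. Finally,
\begin{equation}\label{f}
f(x)=\Phi(\Pi(x))+W(x),\qquad W=\sum_bW_b,\qquad W_b=3\omega_b\big(\|x_b\|/r_b-10\big)_+^2 .
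\end{equation}
Here $\omega_b=r_b\max\{1,\sup\|\nabla_b\Phi\|\}$, and the supremum is taken over $Y$ and over all choices of the keys. In particular, $W$ does not depend on the keys. From now on, the coordinates of a point $x$ are those of $\Pi(x)$.

\begin{lemma}\label{lem:f}
The function \eqref{f} has the following properties.
\begin{itemize}
\item[(i)] Its unique minimizer is $x^*$, and $f^*=0$. Moreover, $f(0)\le C\Lambda$, and $f(x)\ge\Lambda$ if $Z_K\le3$.
\item[(ii)] It is $CV^2$-smooth and satisfies \eqref{PL} with the constant $\bar\mu=1/(C_2\Lambda)$, where $C_2\ge1$ is absolute.
\item[(iii)] It is $\gamma$-quasar-convex if $\bar\delta\ge C\gamma$ and, when long stages are present, $\bar\delta\Lambda\ge24E$.
\end{itemize}
\end{lemma}

Lemma \ref{lem:f} is proved in Appendix \ref{app:f}.

\subsection{Proof of the Lower Bound and Its Consequences}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
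\emph{Step 1 (the oracle).} Put $\tilde f=f+\bar\delta\Lambda Z_K$ and $g=\nabla\tilde f$. The last block has radius $\Lambda$ and $\Pi$ is $1$-Lipschitz, so $\|g-\nabla f\|\le\bar\delta$.

List all the keys as $\xi_1,\dots,\xi_M$, stage by stage and in their order inside each stage. Let $\tilde f_i$ be the function $H\circ\Pi+C_1\Lambda+W$ with the coordinates $z_{i+1},\dots,z_M$ replaced by zeros. It depends only on $\xi_1,\dots,\xi_i$. We claim that
\begin{equation}\label{local}
\tilde f=\tilde f_i\quad\text{on the open set }\{x:\ z_j<1\text{ for all }j\ge i\}.
\end{equation}
Indeed, on this set $Z_K<1$, so $\tilde f=H\circ\Pi+C_1\Lambda+W$. Let key $i$ belong to stage $k$. The summands of \eqref{H} after the $k$-th one vanish. The earlier summands involve $Z_k$ only through $\lambda(Z_k-2)=0$. The $k$-th summand equals $\lambda(Z_{k-1}-2)h_k$. For a short stage it involves no key after $\xi_i$, and for a long stage Lemma \ref{lem:chain}(iii) applies.

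\emph{Step 2 (one key per call).} Suppose that $M\le\kappa$ and that every block with keys has dimension at least $d=\lceil288\ln(4\kappa^2)\rceil$. Draw the keys independently and uniformly from the unit spheres of their blocks. Consider a method with $N<M$ calls, and regard its output as query number $N+1$.

Run the method with the modified oracle that answers query $x^{(i)}$ by $\nabla\tilde f_i(x^{(i)})$. Then $x^{(i)}$ is independent of $\xi_i,\dots,\xi_M$. For a fixed unit vector $u$, the spherical cap bound \cite[Lemma 2.2]{Ball} gives $\mathbb P(\ip\xi u\ge1/12)\le e^{-d/288}$. Hence, with probability at least $1-M^2e^{-d/288}\ge3/4$, we have $z_j(x^{(i)})<1$ for all $i\le N+1$ and $j\ge i$.

On this event, by \eqref{local} and induction on $i$, the modified run coincides with the true run. Its output has $Z_K<1$, so $f(\widehat x)\ge\Lambda$. Averaging shows that for some fixed keys the method has $f(\widehat x)\ge\Lambda$ with probability at least $3/4$.

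\emph{Step 3 (scaling).} Replace $f$ by $\sigma f(x/\beta)$, and do the same with $\tilde f$. Choose $\sigma$ and $\beta$ so that $\sigma\Lambda=2\varepsilon$ and $\sigma\bar\mu/\beta^2=\mu$. The gradient error becomes $\sigma\bar\delta/\beta=\sqrt{2C_2}\,\bar\delta\sqrt{\mu\varepsilon}$, so we take $\bar\delta=\alpha/\sqrt{2C_2}$. The initial residual is at most $C\varepsilon$, and the smoothness constant is at most $CV^2\Lambda\mu$.

Put $\Lambda_0=c\kappa/\ln^2\kappa$ with a small $c$. We will choose $\Lambda\in(\Lambda_0/2,\Lambda_0]$ with $\Lambda/E$ a power of two. Since $2^V\le\Lambda$, we then have $CV^2\Lambda\le\kappa$ and $M\le3\Lambda\le\kappa$. The assumption $\alpha\ge C\gamma$ gives the first condition of Lemma \ref{lem:f}(iii). So, if the second condition holds and the blocks fit into $\R^n$, the scaled function belongs to $\mathcal F$ and $N(\varepsilon)\ge M$.

\emph{Step 4 (choice of the stages).} Each of the first $J$ stages needs $O(\ln^2\kappa)$ dimensions, and so do all the remaining stages together. Since $n\ge C\ln^2\kappa$, we may take
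$$J=\big\lfloor\min\{\Lambda/E,\ cn/\ln^2\kappa\}\big\rfloor\ge1$$
and put the unused coordinates into the last block.

If $\bar\delta\Lambda_0\ge48E(1)$, we use long stages with the largest $V$ such that $48E(V)\le\bar\delta\Lambda_0$. Then $\bar\delta\Lambda\ge24E$, $\alpha\kappa\ge1$ and $2^V\ge c\,\alpha\kappa/\ln^5\kappa$. Therefore
$$M\ge J2^V\ge c\min\left\{\frac{\kappa}{\ln^5\kappa},\ \frac{n\alpha\kappa}{\ln^7\kappa}\right\}.$$
Otherwise $\alpha\kappa\le C\ln^2\kappa$. In this case we use short stages and obtain $M\ge J\ge c\min\{\kappa,n\}/\ln^2\kappa$. In both cases the stated bound follows.
\end{proof}

Gradient descent with step $1/L$ satisfies $f(x_N)-f^*\le(1-1/\kappa)^N\varepsilon_0+\delta^2/(2\mu)$, see \cite[(16)]{SKP}. So for $\alpha\le1$ it needs at most $\lceil\kappa\ln(2\varepsilon_0/\varepsilon)\rceil$ steps. For $\alpha>1/17$ we have $\kappa\le17n\alpha\kappa$. Combining these facts with Theorems \ref{thm:upper} and \ref{thm:lower}, we arrive at the final result.

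\begin{theorem}\label{thm:main}
Under the assumptions of Theorem \ref{thm:lower}, put $N_*=\min\{\kappa,\ n+n\kappa\delta/\sqrt{\mu\varepsilon}\}$. Then
$$\frac{c\,N_*}{\ln^7\kappa}\ \le\ N(\varepsilon)\ \le\ C\,N_*\,\ln^2\kappa\,\ln\frac{\varepsilon_0}{\varepsilon}.$$
The upper bound is attained by a deterministic method.
\end{theorem}

\begin{remark}
Fix a small $\gamma$ and the ratio $\varepsilon_0/\varepsilon$, take $\alpha=C\gamma$ and $n=\lceil C\ln^2\kappa\rceil$, and let $\kappa\to\infty$. Then $N(\varepsilon)\ge\kappa^{1-o(1)}$. If $\delta$ is smaller by an absolute constant factor, Proposition \ref{prop:small} gives $N(\varepsilon)=O(\ln^3\kappa)$. So no method whose cost is polynomial in $n$ and $\ln\kappa$ can improve the factor $\gamma^{-2}$ in the accuracy obtained in \cite{KS}.
\end{remark}

\begin{remark}
By \eqref{local}, the lower bound remains true if the oracle also reports the values of $\tilde f$, which differ from those of $f$ by $O(\alpha\varepsilon)$ after scaling. Exact values of $f$ would change the problem, since finite differences would then remove the noise.
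\end{remark}

\begin{remark}
Take $\bar\delta=0$, one long stage and $\Lambda=2E$. Parts (i) and (ii) of Lemma \ref{lem:f} still hold, and the oracle is exact. Thus, under the PL-condition alone, reducing the residual by a constant factor requires $\Omega(\kappa/\ln^5\kappa)$ exact values and gradients already in dimension $O(\ln^2\kappa)$. The instance of \cite{Yue} has dimension at least of order $\kappa$.
\end{remark}

\section*{Conclusion}

We found the complexity of smooth quasar-convex PL problems for the accuracies between the level $\delta^2/\mu$ of gradient descent and the level $\delta^2/(\gamma^2\mu)$ of accelerated methods. Up to logarithms, the optimal strategy is the better of two. The first is gradient descent. The second makes about $n$ cuts and pays for each of them with a descent long enough to overcome the noise.

The powers of the logarithms are not optimized. The lower bound does not cover dimensions below the order $\ln^2\kappa$, and for $\alpha\le\gamma/3$ we proved only an upper bound. The complexity in a fixed dimension is not determined here.

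\appendix

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

The function will decrease in $t$ when the coordinate of the current key is large, and increase in $t$ otherwise. The accumulated difference between these two cases is stored as weights of a few keys. To free the blocks, we move the weights of old keys to the current key, following a schedule similar to the carries of a binary counter.

\emph{Step 1 (the schedule).} Define words $\mathsf w_0=(0)$ and $\mathsf w_v=(v,\mathsf w_{v-1},v,\mathsf w_{v-1},v)$, and write $\mathsf w_V=(v_1,\dots,v_I)$. Clearly $I\ge2^V$. We call $v_i$ the \emph{level} of key $i$ and put $r_i=2^{v_i}$. Consecutive levels differ by one.

Each level $v$ has three blocks of radius $2^v$, and the keys of this level use them cyclically. Level $V$ occurs exactly three times, so the last key is alone in its block.

Put $t_0=0$ and $t_i=t_{i-1}+3r_i$. By induction, a copy of $\mathsf w_v$ takes time $(9v+3)2^v$. The radius of the clock is $t_I=(9V+3)2^V$.

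Define the sets $\mathcal L_i$ of live keys, the sets $\mathcal A_i$ of absorbed keys and the weights $m_i$ by $\mathcal L_0=\emptyset$ and
$$\mathcal A_i=\{j\in\mathcal L_{i-1}:v_j\le v_i\},\qquad \mathcal L_i=(\mathcal L_{i-1}\setminus\mathcal A_i)\cup\{i\},\qquad m_i=6r_i+\sum_{j\in\mathcal A_i}m_j.$$
The set $\mathcal L_{i-1}$ contains at most one key of each level, namely the latest one. Hence the keys of $\mathcal L_{i-1}\cup\{i\}$ lie in different blocks, and $|\mathcal A_i|\le v_i+1\le r_i$.

The total weight of $\mathcal L_i$ is $2t_i$. Let $i'<i$ be the last index of level greater than $v_i$, or $0$ if there is none. Then $\mathcal L_i=\mathcal L_{i'}\cup\{i\}$, so $m_i=2(t_i-t_{i'})$. The indices $i'+1,\dots,i$ lie in one copy of $\mathsf w_{v_i}$. Therefore
\begin{equation}\label{mass}
6r_i\le m_i\le(18V+6)\,r_i.
\end{equation}

\emph{Step 2 (the function).} Put $\chi(z)=\lambda(z-3)$, $U_i=\sum_{j\in\mathcal L_i}m_j\chi(z_j)$ and $z_0=12$. For $t\in[t_{i-1},t_i]$, let
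$$s=\frac{t-t_{i-1}}{r_i}\in[0,3],\qquad \zeta=z_{i-1}+\lambda(s-1)(z_i-z_{i-1}),$$
and define
\begin{equation}\label{h0}
\bar h=t-2(t-t_{i-1})\chi(\zeta)-U_{i-1}-\lambda(s-2)\sum_{j\in\mathcal A_i}m_j\big(\chi(z_i)-\chi(z_j)\big).
\end{equation}
For $t\le0$ put $\bar h=-t$. For $t\ge t_I$ put $\bar h=t-2(t-t_I)\chi(z_I)-U_I$.

At $t=t_i$ both adjacent formulas give $\bar h=t_i-U_i$ and $\partial_t\bar h=1-2\chi(z_i)$. So $\bar h$ is continuously differentiable. After collecting terms, every $\chi$ has a nonpositive coefficient. So $\bar h$ is non-increasing in each $z_j$, and (i) holds.

If $z_j\le1$ for all $j\ge i$, then $\chi(z_j)=0$ for these $j$, and $\chi(\zeta)=0$ for $t\in[t_i,t_I]$. This proves (iii).

\emph{Step 3 (size of the derivatives).} For $t\in[t_{i-1},t_i]$,
\begin{equation}\label{dt}
\partial_t\bar h=1-2\chi(\zeta)-2s\chi'(\zeta)\lambda'(s-1)(z_i-z_{i-1})-\lambda'(s-2)\sum_{j\in\mathcal A_i}\frac{m_j}{r_i}\big(\chi(z_i)-\chi(z_j)\big).
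\end{equation}
On this interval $\bar h$ depends only on the orthonormal coordinates $t$ and $r_jz_j$, $j\in\mathcal L_{i-1}\cup\{i\}$. By \eqref{mass} and $r_{i-1}/r_i\in\{1/2,2\}$, all its first and second partial derivatives in these coordinates are at most $CV$ in absolute value.

The only mixed derivative between two keys involves $i-1$ and $i$. The clock interacts with these two keys and with the keys of $\mathcal A_i$. The last sum in \eqref{dt} contributes at most $CV/r_i$ for each of the latter, and there are at most $r_i$ of them. So every row of the Hessian has absolute sum at most $CV$ wherever the Hessian exists. The same bounds hold for $t\le0$ and for $t_I\le t\le12t_I$, because $t_I\le CVr_I$.

Thus $\nabla\bar h$ is $CV$-Lipschitz on $Y$ and $\|\nabla_b\bar h\|\le CV$. Also, $|\bar h|$, $I$ and $\sum_br_b$ are at most $CV2^V$.

\emph{Step 4 (the gradient is large).} Let $z_I\le3$ and $\Gamma=\|\nabla\bar h-p\xi_I+q\|$, with $p$ and $q$ as in (iv). For $t\le0$ the clock component of this vector is at most $-1$. For $t\ge t_I$ it is at least $1$. So let $t\in[t_{i-1},t_i]$. The clock component of $q$ then vanishes, and $|\partial_t\bar h|\le\Gamma$. We first show that
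\begin{equation}\label{slope}
\chi'(\zeta)\le48\,\Gamma.
\end{equation}

We may assume that $3<\zeta<4$. In the convex combination $\zeta$, one of the indices $j\in\{i-1,i\}$ has $z_j\le5$ and weight at least $1/24$. Indeed, if both coordinates are at most $5$, take the one with the larger weight. If one of them exceeds $5$, then the other is below $4$, and its weight is at least $1/24$ because $|z_i-z_{i-1}|\le24$. Since $z_0=12$, we have $j\ge1$.

If $s\ge1$, the coefficient of $-\chi(\zeta)$ in \eqref{h0} is at least $2r_i\ge r_j$. If $s<1$, then $j=i-1$ and $\zeta=z_j$, and $U_{i-1}$ contains $\chi(\zeta)$ with the coefficient $m_j\ge r_j$. All other terms are non-increasing in $z_j$. In both cases,
$$-\frac1{r_j}\frac{\partial\bar h}{\partial z_j}\ge\frac{\chi'(\zeta)}{24}.$$
No other key of the same block appears in \eqref{h0}. The term $-p\xi_I$ enters this block only if $j=I$, and then it has the same sign. So \eqref{angle} gives \eqref{slope}.

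By \eqref{slope}, the third term of \eqref{dt} is at most $C\Gamma$ in absolute value. The last term vanishes unless $s>2$, and then $\zeta=z_i$. By \eqref{mass}, this term, taken with its sign, lies between $-CV\chi(\zeta)$ and $CV(1-\chi(\zeta))$. Finally, $\min\{\chi(\zeta),1-\chi(\zeta)\}\le\chi'(\zeta)\le48\Gamma$. Hence
$$\partial_t\bar h\ge1-CV\Gamma\quad\text{if }\chi(\zeta)\le\tfrac12,\qquad\qquad \partial_t\bar h\le-1+CV\Gamma\quad\text{otherwise}.$$
In both cases $\Gamma\ge1/(CV)$.

Put $h=CV\bar h$. The admissible $p$ and $q$ form cones, so (iv) holds. Step 3 gives (ii) and $I\le E$ for a suitable $C_0$. \qed

\section{Proof of Lemma \ref{lem:f}}\label{app:f}

\emph{Step 1 (values and smoothness).} Since $\Phi\ge Q$, we have $f\ge Q\circ\Pi+W$, and the right-hand side vanishes only at $x^*$. At $x^*$ we have $Z_K=5$, so $f(x^*)=0$. Further, $\Phi\le C\Lambda$ and $W(0)=0$. If $Z_K\le3$, then $\Phi=P\ge\Lambda$. This proves (i).

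Let $\rho_k$ be the radius of the output block of stage $k$. For $|k-k'|\le1$ we have $E_k\le C\rho_{k'}^2$ and $\|\nabla h_k\|\le C\rho_{k'}$; for long stages this uses $V^3\le C2^V$. Also $|h_k|\le12E_k$. By the product rule, each summand of \eqref{H} has a $CV^2$-Lipschitz gradient. Each summand involves at most three consecutive stages, so the same holds for $H$.

Lemma \ref{lem:chain}(ii) and $\sum_kE_k\le3\Lambda$ give
$$\sum_br_b\sup\big(\|\nabla_bP\|+\|\nabla_bQ\|\big)\le C\Lambda.$$
In particular, $P-Q$ and its gradient are bounded by $C\Lambda$, while $\|\nabla Z_K\|=1/\Lambda$. So $\nabla\Phi$ is $CV^2$-Lipschitz on $Y$. For an output block, $\omega_b\le CE_k$. For any other block, $\omega_b\le r_b(\sup\|\nabla_bh\|+17)$. Hence
\begin{equation}\label{omega}
\sum_b\omega_b\le C\Lambda,\qquad r_b\le\omega_b\le CV^2r_b^2.
\end{equation}
The maps $\Pi$ and $W$ act block by block, so they add at most $C\max_b\omega_b/r_b^2$ to the smoothness constant. Thus $f$ is $CV^2$-smooth.

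\emph{Step 2 (the violations of different stages do not add up).} Write
$$\frac{\partial H}{\partial Z_k}=a_k\frac{\partial h_k}{\partial Z_k}-B_k.$$
The first term is nonpositive. The terms of $B_k$ that contain $\lambda'$ vanish outside $2\le Z_k\le4$. Since $E_{k-1}\le E_k$, $E_{k+1}\le2E_k$ and $0\le\varphi\le17$, their total size is at most $(24+48+408)E_k=480E_k$. On $[2,4]$ we have $\psi'=1$, and on $(-\infty,4]$ we have $\varphi'=-1$. Therefore $B_k\ge0$ everywhere, and
\begin{equation}\label{push}
B_k\ge12E_k\quad\text{if }Z_k\le4\text{ and either }Z_k\ge2\text{ or }Z_{k+1}\ge3.
\end{equation}
Also, $\partial H/\partial Z_k=0$ for $Z_k\ge5$. We claim that
\begin{equation}\label{deficit}
\ip{\nabla H(y)}{y-x^*}\ge-12E\qquad\forall y\in Y,
\end{equation}
and that the left-hand side is nonnegative if there are no long stages.

The output block of stage $k$ contributes $(\partial H/\partial Z_k)(Z_k-5)\ge0$. The other blocks of a long stage $k$ contribute at least $-12Ea_k$, by Lemma \ref{lem:chain}(ii). Suppose that $k$ is a long stage with $a_k>0$. Then $Z_{k-1}>2$ and $Z_k<4$. Let $i\in\{1,\dots,k-1\}$ be the largest index with $Z_i<4$. It exists for all such $k$ except possibly one, and different $k$ give different $i$. Either $i=k-1$ and $Z_i>2$, or $Z_{i+1}\ge4$. By \eqref{push}, the output block of stage $i$ contributes at least $12E$, which compensates stage $k$. This proves \eqref{deficit}.

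\emph{Step 3 (the extension).} Let $y=\Pi(x)$ and $s_b=\|x_b\|/r_b$. Call block $b$ \emph{outer} if $s_b>11$. In an outer block, $\|\nabla_b(\Phi\circ\Pi)\|\le\omega_b/r_b$ and $\|\nabla W_b\|=6(s_b-10)\omega_b/r_b$. So $\|\nabla_bf\|\ge5(s_b-10)\omega_b/r_b$, which gives
\begin{equation}\label{outer}
\|\nabla_bf\|\ge5,\qquad W_b\le r_b\|\nabla_bf\|^2\le\Lambda\|\nabla_bf\|^2.
\end{equation}

Next we show that
\begin{equation}\label{radial}
\ip{\nabla f(x)}{x-x^*}\ge\ip{\nabla\Phi(y)}{y-x^*}+W(x).
\end{equation}
We argue block by block. If $b$ is not outer, then $\Pi$ is the identity in this block, and it suffices to note that $W_b$ is convex and vanishes at $x_b^*$. If $b$ is outer, then $\|x_b^*\|\le5r_b$ gives
$$\ip{\nabla W_b}{x_b-x_b^*}-W_b\ge3\omega_bs_b(s_b-10)\ge\omega_b(s_b+5)+17\omega_b.$$
The two terms on the right bound $|\ip{\nabla_b(\Phi\circ\Pi)(x)}{x_b-x_b^*}|$ and $|\ip{\nabla_b\Phi(y)}{y_b-x_b^*}|$, respectively.

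\emph{Step 4 (quasar-convexity).} Write $\lambda$ and $\lambda'$ for their values at $Z_K-3$. Then
$$\ip{\nabla\Phi}{y-x^*}=(1-\lambda)\big[\ip{\nabla H}{y-x^*}+\bar\delta\Lambda(5-Z_K)\big]+2\lambda Q+\lambda'\,(P-Q)(5-Z_K).$$
The last term is nonnegative. If $\lambda<1$, then $5-Z_K\ge1$. By \eqref{deficit} and the conditions of (iii), the bracket is then at least $\bar\delta\Lambda/2\ge\gamma P$, because $P\le C\Lambda$. So the left-hand side is at least $\gamma\Phi$. Together with \eqref{radial}, this proves (iii).

\emph{Step 5 (the PL-condition).} First let $Z_K\le4$. We show that $\|\nabla f(x)\|\ge1/16$. By \eqref{outer}, we may assume that there are no outer blocks, so that $y=x$.

Suppose that $Z_K\ge3$, and let $b$ be the last block. Restrict the formula of Step 4 to this block and use \eqref{push}:
$$\ip{\nabla_bf}{x_b-x_b^*}\ge12(1-\lambda)\Lambda+\lambda\|x_b-x_b^*\|^2/\Lambda\ge\Lambda.$$
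Since $\|x_b-x_b^*\|\le16\Lambda$, the claim follows.

Suppose that $Z_K<3$, so that $\Phi=P$ near $x$. Let $k$ be the first stage with $Z_k<3$. Then $a_k=1$. In the blocks of this stage, $\nabla f$ has the form $\nabla h_k-p\xi+q$. Here $\xi$ is the output key, $p\ge0$ because $B_k\ge0$, and $q$ comes from $\nabla W$ and is outward. The norm of this vector is at least $1$ for a long stage, by Lemma \ref{lem:chain}(iv). It is at least $1/2$ for a short stage, by \eqref{angle}.

A block that is not outer has $W_b\le3\omega_b$. So \eqref{omega} and \eqref{outer} give
$$f(x)\le C\Lambda+\Lambda\|\nabla f(x)\|^2\le C\Lambda\|\nabla f(x)\|^2.$$

Now let $Z_K>4$. Near $x$ we have $f=\sum_bf_b$, where $f_b=\|\Pi(x)_b-x_b^*\|^2/(2\Lambda)+W_b$. If $b$ is not outer, then $f_b$ has the same value and gradient at $x_b$ as the function $\|x_b-x_b^*\|^2/(2\Lambda)+W_b$. The latter is $(1/\Lambda)$-strongly convex with minimum $0$, so $f_b\le\Lambda\|\nabla_bf\|^2/2$. If $b$ is outer, then \eqref{outer} gives $f_b\le C\Lambda+W_b\le C\Lambda\|\nabla_bf\|^2$. Summing over the blocks, we again get $f(x)\le C\Lambda\|\nabla f(x)\|^2$. This completes the proof of (ii). \qed

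\end{document}
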